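# The number of genes needed to shape a response with a Hill cascade

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cascade of Hill functions can make a response exponentially steep in the number of genes. Here we ask how many genes it takes to give the response a prescribed shape. We first find a combination of five derivatives of the dose–response curve that, at every dose, is positive and at most $\sum_k (n_k^2-1)/(n_k^2+1)$, where $n_k>1$ are the Hill coefficients. The bound is attained. It counts genes from any short piece of the curve, and it excludes molecular titration and zero-order ultrasensitivity at every length. We then fix the Hill coefficient and consider all normalized curves that cascades can approach. A curve of steepness $\sigma$ is matched within $\epsilon$, over any fixed central part of its range, by $O(\log\sigma+\epsilon^{-1}\log^8(1/\epsilon))$ genes with positive parameters. An explicit analytic sigmoid needs a number of order $\log\sigma+1/\epsilon$, so the estimate is optimal up to the logarithmic factor.

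## I. Introduction

Cells often relay a signal through a chain of genes, each of which regulates the next. The response of the chain is the composition of the responses of its members. Logarithmic slopes multiply under composition, so a few mildly cooperative steps can make a sharp switch (Ferrell and Ha 2014).

Seoane and Solé (2013) turned this effect into a design tool. They sharpen a threshold by lengthening a cascade of Hill functions, and combine many such cascades to approximate continuous functions. They set aside the other curves that a cascade might produce, and they do not count the genes required.

Later work has concentrated on steepness. Altszyler et al. (2017) split the effective Hill coefficient of a cascade into contributions from its layers. Pajoh-Casco et al. (2023) bounded the coefficient of a composition of Hill functions by the product of their coefficients. Sharp limits are also known for single mechanisms (Owen and Horowitz 2023, Martinez-Corral et al. 2024, Stephan 2026). Slope bounds force a length that is logarithmic in the steepness, but they do not measure the cost of the rest of the curve.

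The closest mathematics lies elsewhere. Compositions of power maps have univalent (holomorphic and injective) inverses, which is the basis of the Epstein class in interval dynamics (de Melo and van Strien 1993). Kozlovski and Sands (2009) derived inequalities for higher derivatives of such inverses, which do not involve the number of factors. Conversely, univalent maps of a half-plane are limits of compositions of maps close to the identity (Bauer 2005, Franz et al. 2020). There the factors can be chosen freely. In a cascade they have a fixed form, and the positivity of the parameters ties each factor to the next.

In this paper we ask two questions. Can the length of a cascade be detected in its response? How long must a cascade be to match a given response? Section II answers the first with a sharp inequality. Section III gives a construction for the second. Section IV applies both to four curves, one of which shows that the construction is nearly optimal. Section V discusses the limits of the results.

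## II. Counting the genes of a cascade

The steady-state response of a gene to its regulator is

$$y(x)=\frac{\alpha_0+\alpha_1x^n}{\beta_0+\beta_1x^n},\qquad \alpha_i\ge0,\quad \beta_i>0,\quad \alpha_0\beta_1\ne\alpha_1\beta_0, \tag{1}$$

with the degradation rate absorbed in the $\beta_i$. This is the power $x^n$ followed by a Möbius map of $[0,\infty]$ onto a compact interval of $[0,\infty)$, and every such Möbius map is allowed. An *$M$-cascade* is $C_M=y_M\circ\dots\circ y_1$. Activators and repressors may be mixed. All Hill coefficients exceed $1$.

For a curve $f$ with $f'\neq0$, define

$$S=\frac{f'''}{f'}-\frac32\Big(\frac{f''}{f'}\Big)^2,\qquad Q=4S^3-4SS''+5S'^2,\qquad \ell=\frac{4S^3}{Q}. \tag{2}$$

Here $S$ is the Schwarzian derivative. We call $\ell$ the *apparent length* of $f$. In this section we prove the following.

**Result 1.** *At every dose $x>0$, a cascade with Hill coefficients $n_1,\dots,n_M$ has $S<0$, $Q<0$ and*

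$$0<\ell\le\sum_{k=1}^M\frac{n_k^2-1}{n_k^2+1}<M.$$

*For any given coefficients and dose, some cascade attains the value of the sum.*

### A. Normal form of a Hill function

A Möbius change of the output leaves $S$ unchanged. A Möbius change $h$ of the input replaces $S$ by $(S\circ h)h'^2$. Since $2h'h'''=3h''^2$, it replaces $Q$ by $(Q\circ h)h'^6$. Thus $\ell$ and the signs of $S$ and $Q$ do not depend on real Möbius coordinates. The power $x^n$ has $S=(1-n^2)/(2x^2)$, so a single gene has

$$\ell=\ell_n:=\frac{n^2-1}{n^2+1}.$$

Fix a dose $x_0$ and a real Möbius coordinate $z$ on the output that is infinite at $f(x_0)$. There is a unique real Möbius coordinate $u$ on the input in which the inverse of $f$ reads

$$u=F(z)=z-\frac mz-\frac p{z^2}-\frac{q+m^2/2}{z^3}+O(z^{-4}). \tag{3}$$

The numbers $m,p,q$ are the first Grunsky coefficients of $F$ (Duren 1983). Substituting one series into another shows that *they add under composition*. In particular, they change sign under inversion. In the coordinates $t=1/u$ and $1/z$, the curve $f$ is therefore

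$$t\mapsto \frac{t}{1+mt^2+pt^3+(q-m^2/2)t^4+\cdots}.$$

Its Schwarzian is $-6m-24pt+(18m^2-60q)t^2+\cdots$. At $t=0$ this gives

$$S=-6m,\qquad Q=-2880\,(mq-p^2),\qquad \ell=\frac{3m^3}{10\,(mq-p^2)}. \tag{4}$$

Now let $f$ be a single gene. In the coordinate $z$ its range is an arc $E=\hat{\mathbb R}\setminus(\xi-d,\xi+d)$ of the extended real line. We call $\xi$ the *centre* and $d$ the *size* of the gene. The ratio $(z-\xi+d)/(z-\xi-d)$ is a Möbius function of $x^n$. It equals $1$ at $x_0$ and has its zero and pole at the ends of the dose axis, so it is $(x/x_0)^{\pm n}$. Hence the normal form (3) of the gene is

$$\Psi(z)=\xi+\frac dn\coth\Big(\frac1n\operatorname{artanh}\frac d{z-\xi}\Big). \tag{5}$$

This map is univalent off $[\xi-d,\xi+d]$ and preserves each half-plane. It sends $E$ onto the arc $B=\hat{\mathbb R}\setminus(\xi-d/n,\xi+d/n)$, which represents the doses $[0,\infty]$. Expanding (5), and using (4) for $q$, we find

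$$m=\frac{n^2-1}{3n^2}\,d^2,\qquad p=m\xi,\qquad q=m\xi^2+\frac{3m^2}{10\,\ell_n}. \tag{6}$$

We call $m$ the *mass*. Since $(\Psi-\xi)/d$ is an odd function of $(z-\xi)/d$ that depends only on $n$,

$$\Psi(z)=z-\frac m{z-\xi}+O\Big(\frac{m^2}{|z-\xi|^3}\Big)\qquad\text{for }|z-\xi|\ge2d. \tag{7}$$

### B. Chains of genes

For a cascade, we choose $z$ at the output and carry the coordinate upstream one gene at a time. The inverse becomes $\Psi_L\circ\dots\circ\Psi_1$, where $\Psi_1$ belongs to the *last* gene. We label centres, sizes and coefficients in this order.

Not every such product comes from a cascade with nonnegative parameters. It does if

$$|\xi_1|<d_1,\qquad |\xi_{j+1}-\xi_j|<d_{j+1}-d_j/n_j\quad(1\le j<L). \tag{8}$$

Indeed, $\Psi_j^{-1}$ is a Möbius map of $B_j$ onto $[0,\infty]$, followed by a power, followed by a Möbius map of $[0,\infty]$ onto $E_j$. The second condition puts $E_{j+1}$ in the interior of $B_j$. So the Möbius map between two consecutive powers sends $[0,\infty]$ into $(0,\infty)$. The first condition makes $1/z$ bounded on $E_1$. After adding a constant, $1/z$ is thus the output of an $L$-cascade.

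We call a sequence satisfying (8) a *chain*. Consecutive genes of a chain must overlap, and this is the main obstacle in section III.

### C. Apparent length as a lower bound

Write $\ell_j=\ell_{n_j}$. By additivity, (6) and two uses of the Cauchy–Schwarz inequality,

$$q=\sum_j m_j\xi_j^2+\frac3{10}\sum_j\frac{m_j^2}{\ell_j}\ \ge\ \frac{p^2}m+\frac3{10}\,\frac{m^2}{\sum_j\ell_j}. \tag{9}$$

As $m>0$, equation (4) turns this into the inequalities of Result 1.

For equality take $\xi_j=0$ and $d_j^2=n_j^2/(n_j^2+1)$, so that $m_j=\ell_j/3$. This is a chain, because $d_{j+1}^2>1/2>d_j^2/n_j^2$. Rescaling the input moves the point of equality to any dose. Result 1 is proved.

## III. Design of cascades of nearly minimal length

From now on all genes have the same coefficient $n>1$, unless we say otherwise, and we fix $0<r<1$. Constants hidden in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $n$ and $r$.

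A *target* is an increasing homeomorphism $\phi$ from an open interval of positive doses onto $(-1,1)$. Any bounded, continuous, strictly monotone response has this form once its readout is shifted and scaled. Let $M(\phi,\epsilon)$ be the least length of a cascade such that, for some real $a$ and $b$,

$$|aC_M(x)+b-\phi(x)|\le\epsilon\qquad\text{on the window }\{x:|\phi(x)|\le r\}.$$

For example, $r=0.8$ covers the responses between 10% and 90%.

Let $\theta=\phi^{-1}(0)$ and $w=(x^n-\theta^n)/(x^n+\theta^n)$. We call $\phi$ *conformal* if $g=w\circ\phi^{-1}$ extends univalently to the plane cut along the real rays $|s|\ge1$. Its *steepness* is then $\sigma=1/g'(0)$, so that $n\sigma$ is the usual Hill slope at half-maximal response.

**Result 2.** *If $\phi$ is not conformal, then $M(\phi,\epsilon)=\infty$ for some $r<1$ and $\epsilon>0$. If $\phi$ is conformal, then for $0<\epsilon\le1/2$,*

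$$M(\phi,\epsilon)\lesssim\log\sigma+\epsilon^{-1}\log^8(1/\epsilon).$$

We will replace the target by one whose complex omitted values form a simple tree. The tree determines a path of small total variation, along which we place the centres of the genes.

### A. Conformal targets

The inverse of a cascade, raised to the power $n$, is a composition of real Möbius maps and $n$th roots. It therefore extends univalently to the plane cut along the real points outside the range of the cascade, and it sends non-real points to non-real points.

Suppose that rescaled cascades converge to $\phi$ on every window. Their inverses, expressed through $w$, omit the real rays $|w|\ge1$ and converge to $g$ on $(-1,1)$. By the theorems of Montel, Vitali and Hurwitz, they converge on the cut plane to a univalent extension of $g$. This proves the first claim.

For the second, let $\mathcal F_R$ be the class of maps $F(z)=z+O(1/z)$ that are univalent off $[-R,R]$ and real on the rest of the real axis. They preserve each half-plane, so Nevanlinna's representation (Donoghue 1974) gives

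$$F(z)=z-\int_{-R}^R\frac{d\nu(s)}{z-s},\qquad \nu\ge0\text{ of total mass }m. \tag{10}$$

Hence $F'\ge1$ on the two real rays, $F(z)\le z$ for $z>R$, and $F(z)\ge z$ for $z<-R$. The real values omitted by $F$ form the interval $[F(-R),F(R)]\subset[-R,R]$, where the endpoints are one-sided limits. The inequality $F(-R)\le F(R)$ gives $m\le R^2$.

For a conformal target write $1/g(1/z)=\sigma F(z)+b_0$, with $F\in\mathcal F_1$. The dose enters through $u=(1/w-b_0)/\sigma$, and the target is described by $F(1/\phi)=u$. As $x$ runs over $[0,\infty]$, $u$ covers the complement of an open interval $J$ of length $2/\sigma$. The map $F$ omits $J$, so $J\subset[F(-1),F(1)]$ and $\sigma\ge1$.

Put $R=(1+1/r)/2$ and $\eta=R-1$. We may assume that $\epsilon$ is small compared with $\eta$. It is enough to find a chain whose product $\tilde F$ satisfies

$$|\tilde F(z)-F(z)|\le\epsilon\ \text{ for real }|z|\ge R,\qquad [\xi_L-d_L/n,\ \xi_L+d_L/n]\subset J. \tag{11}$$

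The inclusion makes the input of the chain a Hill function of $x$, so we obtain an $(L+1)$-cascade. For $z=1/\phi(x)$ in the window, $F'\ge1$ implies that $\tilde F$ takes the value $F(z)$ within distance $\epsilon$ of $z$. The reciprocals of these two points also differ by at most $\epsilon$.

### B. From the target to a tree

Let $\mathcal V_{k+1}$ be the compact set of coefficient vectors $(a_2,\dots,a_{k+1})$ of univalent functions $f(\zeta)=\zeta+a_2\zeta^2+\cdots$ on the unit disk. We use the following theorem of Schaeffer and Spencer (1950).

*Each boundary point of $\mathcal V_{k+1}$ belongs to exactly one such function. The values $v$ that it omits form a finite union of analytic arcs and their endpoints. Along these arcs $P(1/v)\,dv^2/v^2>0$, for a nonzero polynomial $P$ of degree at most $k$ with $P(0)=0$.*

Choose a real value $u_0$ omitted by $F$ and set

$$f(\zeta)=\frac1{2F\big((\zeta+\zeta^{-1})/2\big)-2u_0}.$$

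This function is univalent, normalized as above, and has real coefficients. Keep $a_2,\dots,a_k$, and replace $a_{k+1}$ by the largest real value that $\mathcal V_{k+1}$ allows. The function $f^\circ$ belonging to this boundary point has real coefficients, because $\overline{f^\circ(\bar\zeta)}$ belongs to the same point.

Undoing the substitution gives $F^\circ\in\mathcal F_1$, whose Laurent series agrees with that of $F$ through the term $z^{-(k-2)}$. By (10), all Laurent coefficients have modulus at most $1$. So we can choose $k\lesssim\log(1/\epsilon)$ with $|F^\circ-F|\le\epsilon/4$ on $|z|\ge R$.

The set omitted by $F^\circ$ is connected and has connected complement, so it is a tree. It is symmetric about the real axis, which it meets in a segment or a point. Its arcs are trajectories $\omega(u)\,du^2>0$, where

$$\omega(u)=\frac{P_1(u)}{u-u_0},\qquad \deg P_1<k.$$

The tree branches only at zeros of $\omega$. At a zero of order $j$, at most $j+2$ arcs meet, and their tangent directions are distinct (Strebel 1984). Cutting at the zeros and at $u_0$ thus leaves $O(k)$ edges. Each edge is real or has its interior in an open half-plane.

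*Each edge has total curvature $O(k^2)$.* We prove this by counting intersections with lines, in the manner of Khovanskii (1991). By symmetry, consider an edge $\Gamma$ in the upper half-plane, where $\omega$ is holomorphic.

First, $\Gamma$ meets at most once any segment of that half-plane on which $\omega\,du^2$ is never real. Otherwise two intersections, consecutive along $\Gamma$, are the corners of a two-sided Jordan domain. Let its interior angles be $\vartheta_1,\vartheta_2$, and let it contain $N_0\ge0$ zeros of $\omega$. By the argument principle, the total change of $\arg(\omega\,du^2)$ along the two sides is $2\pi N_0+2\vartheta_1+2\vartheta_2$. On $\Gamma$ this argument is constant. On the segment it stays in $(0,2\pi)$, starting at $-2\vartheta_1$ and ending at $2\vartheta_2$ modulo $2\pi$. Its change is therefore at most $2\vartheta_1+2\vartheta_2-2\pi$, a contradiction.

Next consider the line $u=c+se^{i\alpha}$ through a point $c$. On it, $|u-u_0|^2\operatorname{Im}(\omega e^{2i\alpha})$ is a polynomial in $s$ of degree at most $k$. Its leading coefficient shows that it is nonzero for all but finitely many $\alpha\in[0,\pi)$. Its roots cut the line into at most $k+1$ pieces, each meeting $\Gamma$ at most once. Counting the roots too, the line meets $\Gamma$ at most $2k+1$ times. Integrating over $\alpha$, the variation of $\arg(u-c)$ along $\Gamma$ is at most $\pi(2k+1)$.

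Finally, the tangent angle of $\Gamma$ is $-\frac12\arg\omega$. Summing the last bound over the at most $k$ zeros and poles $c$ of $\omega$ proves the claim.

We now inscribe fine polygons in the edges, symmetrically. Since the edges leave each vertex in distinct directions, the result is again a tree. Inscribing does not increase total curvature (Milnor 1950), so the turning angles along all edges sum to $O(k^3)$. By Carathéodory's kernel theorem, the conformal map onto its complement tends to $F^\circ$ as the mesh shrinks. After an affine correction that tends to the identity, we obtain $F^*\in\mathcal F_1$ that omits such a polygonal tree and satisfies

$$|F^*-F|\le\epsilon/2\qquad\text{on }|z|\ge R. \tag{12}$$

### C. From the tree to a path

Grow the upper half of this tree from the real axis, one edge after another. Let $f_t$ map the upper half-plane onto the complement of the part grown so far, with time chosen so that $f_t(z)=z-t/z+\cdots$. Growth ends at a time $T\le1$, with $f_T=F^*$.

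Let $\xi(t)$ be the preimage of the growing tip. Loewner's theorem for slits (Lawler 2005, section 4.1) says that $\xi$ is continuous during the growth of each edge and that

$$\partial_t f_t^{-1}=\frac1{f_t^{-1}-\xi(t)}. \tag{13}$$

The map $h_t=f_t^{-1}\circ F^*$ belongs to $\mathcal F_1$ by reflection. It omits the real preimages under $f_t$ of points of the tree. These therefore lie in $[h_t(-1),h_t(1)]\subset[-1,1]$.

*The path $\xi$ has total variation $O(k^4)$.* When the tip is not at a corner, the Schwarz–Christoffel formula gives

$$f_t'(z)=(z-\xi(t))\prod_i(z-x_i(t))^{e_i}.$$

Here the $x_i(t)$ are the preimages of the other corners, and $\pi(1+e_i)$ are their interior angles. We have $\sum|e_i|=O(k^3)$. Since $f_t'=1+O(z^{-2})$,

$$\xi(t)=-\sum_ie_i\,x_i(t).$$

Identities of this kind were used by Tsai (2009) to compute Loewner driving functions.

While one edge grows, each $x_i$ follows (13) from the moment it appears and stays on one side of $\xi$. It is thus monotone, and it remains in $[-1,1]$. So the variation of $\xi$ along one edge is $O(k^3)$. There are $O(k)$ edges, and each jump between them is at most $2$. This proves the claim.

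Reverse time by setting $\lambda(t)=\xi(T-t)$ and $z_t=h_{T-t}(z)$. For real $|z|\ge R$,

$$\dot z_t=-\frac1{z_t-\lambda(t)},\qquad z_0=z,\qquad z_T=F^*(z). \tag{14}$$

Since $h_t'\ge1$, we have $z_t-\lambda(t)\ge\eta$ for $z\ge R$, and $z_t-\lambda(t)\le-\eta$ for $z\le-R$. Let $V\asymp\log^4(1/\epsilon)$ be an upper bound for $1$ plus the variation of $\lambda$. (If the tree is a real segment, take $T=0$ and $\lambda=0$.)

### D. From the path to genes

Let $\delta$ be a small constant times $\epsilon/V$, and put $\rho=\sqrt n$. We use three kinds of pieces.

- A *block* has one centre and sizes $d,d/\rho,\dots,d/\rho^{\,i}$, with $i=\lceil\log_\rho(1/\delta)\rceil$. We choose $d\asymp\sqrt\delta$ so that its total mass is exactly $\delta$. Its first size exceeds $\delta$ and its last is at most $\delta$.
- A *bridge* has genes of size $\delta$ whose centres go from one given point to another, endpoints included, in steps of at most $(1-1/\rho)\delta$. Over a distance $v$ it has $O(1+v/\delta)$ genes and mass $O(\delta^2+\delta v)$.
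- The *tail* is centred at the midpoint $\xi_*$ of $J$. Its sizes $\delta,\delta/\rho,\dots$ continue until they fall below $1/\sigma$. It has $O(1+\log\sigma)$ genes and mass $O(\delta^2)$.

Let $N=\lfloor T/\delta\rfloor$ and $\lambda_j=\lambda(j\delta)$. Start with a bridge from $0$ to $\lambda_0$. For each $j<N$, add a block at $\lambda_j$ and a bridge to $\lambda_{j+1}$. Finish with a bridge to $\xi_*$ and the tail. Because $1<\rho<n$, this sequence satisfies (8), and the tail gives the inclusion in (11). Its length is

$$L\lesssim\delta^{-1}\big(\log(1/\delta)+V\big)+\log\sigma\ \lesssim\ \epsilon^{-1}\log^8(1/\epsilon)+\log\sigma .$$

It remains to compare the chain with (14). Every centre is at distance at least $\eta/2$ from the exact trajectory at the corresponding time. For the first bridge this holds because $|z|\ge R$. For the intermediate pieces it follows from the separation in (14), since $z_t$ moves by at most $\delta/\eta$ per step. For the last bridge and the tail we also use (12) and $\xi_*\in[F(-1),F(1)]$.

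Let $v_j$ be the variation of $\lambda$ on $[j\delta,(j+1)\delta]$. Over this interval, the flow sends a point $z$ of the trajectory to

$$z-\frac{\delta}{z-\lambda_j}+O(\delta^2+\delta v_j).$$

By (7), the $j$th block followed by its bridge has the same expansion at every point within $\eta/4$ of the trajectory. The errors $\Delta_j$ between chain and flow therefore satisfy

$$\Delta_{j+1}\le(1+O(\delta))\,\Delta_j+O(\delta^2+\delta v_j).$$

The first and last bridges, the tail and the unused time $T-N\delta$ add $O(\delta)$. By induction all errors are $O(\delta V)$. Our choice of $\delta$ makes them smaller than both $\eta/4$ and $\epsilon/2$. Together with (12), this gives (11) and proves Result 2.

## IV. Four response curves

### A. Three easy cases

The normal-family argument of section III.A also works for arbitrary coefficients $n_k>1$, with $x$ in place of $w$. So if rescaled cascades converge uniformly on an interval to a strictly monotone curve, all their derivatives converge in its interior. The limit has $S\le0$ and $Q\le0$. Where $Q\ne0$, it also inherits any common upper bound on $\ell$.

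*Hill functions.* A Hill function with coefficient $h$ has $g(s)=\tanh\big((n/h)\operatorname{artanh}s\big)$. This is univalent on the cut plane exactly when $h\ge n$. Thus genes with $n=2$ can imitate the normalized Hill curve of any real coefficient $h\ge2$, and of no smaller one.

*Titration and zero-order switches.* Molecular titration (Buchler and Louis 2008) and the switch of Goldbeter and Koshland (1981) relate input $x$ and output $y$ by

$$x=y+\frac{K_1y}{K_2+y}\qquad\text{and}\qquad x=\frac{y\,(K_1+1-y)}{(1-y)(K_2+y)},$$

with positive constants. Both are rational maps of degree two. Up to complex Möbius maps, each response is therefore a square root, and $\ell=\ell_{1/2}=-3/5$ at every dose. A negative value is incompatible with $S\le0$ and $Q\le0$. No sequence of cooperative cascades converges to either curve on any interval, whatever their lengths and coefficients.

*Heavy-tailed sigmoids.* If $f'(x)=(1+(x-x_0)^2)^{-\tau}$ with $\tau>0$, then $S=-2\tau$, $S'=0$ and $S''=12\tau-4\tau^2$ at $x_0$. Hence $\ell=\tau/(2\tau-3)$. The curves with $\tau<3/2$, including the arctangent, cannot be approached near $x_0$. The curve with $\tau=2$ needs at least four genes of coefficient $2$. The required number diverges as $\tau$ decreases to $3/2$.

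### B. A hard curve

The borderline case $\tau=3/2$ suggests the target

$$\phi_\sigma=\frac{\sigma w}{\sqrt{1+(\sigma^2-1)w^2}},\qquad \sigma\ge2.$$

It is conformal with steepness $\sigma$. Its map is $F(z)=\sqrt{z^2-\mu}$, where $\mu=1-\sigma^{-2}\ge3/4$, and $J$ is centred at $0$.

**Result 3.** *For all $\sigma\ge2$ and all $\epsilon$ below a positive constant depending only on $n$ and $r$,*

$$M(\phi_\sigma,\epsilon)\asymp\log\sigma+1/\epsilon .$$

For the upper bound, $F$ is the flow (14) with $\lambda=0$ and $T=\mu/2$. Take $N$ genes of mass $T/N$ centred at $0$. Follow them with genes centred at $0$ whose sizes shrink by the factor $\rho$ until they fall below $1/\sigma$. These number $O(\log\sigma)$ and have total mass $O(1/N)$. The result is a chain, and the estimate of section III.D gives an error $O(1/N)$.

For the lower bound, let $\tilde\phi=aC_M+b$ be within $\epsilon$ of $\phi_\sigma$ on the window. Put $t=\sigma w$ and $R_1=2/r$. For $|s|\le r/2$, the curve $\tilde\phi$ takes the value $s$ at

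$$t(s)=\frac{s}{\sqrt{1-\mu s^2}}+O(\epsilon).$$

Put the last $L=M-1$ genes in normal form at the dose where $\tilde\phi=0$, using $z=1/\tilde\phi$. Write $F_j=\Psi_j\circ\dots\circ\Psi_1$. The resulting input coordinate is a Möbius function of $t$ with its pole at $t(0)$. So $1/(t(1/z)-t(0))=\gamma F_L(z)+b_1$ for some constants $\gamma$ and $b_1$. The odd part $G(z)=(F_L(z)-F_L(-z))/2$ then satisfies

$$\gamma^2G(z)^2=z^2-\mu+O(\epsilon) \tag{15}$$

at each fixed real $z\ge R_1$, with a constant depending also on $z$.

The map $F_{j-1}$ sends the real rays $|z|>R_1$ into $E_j$. By induction, $F_j\in\mathcal F_{R_1}$ and $[\xi_j-d_j,\xi_j+d_j]\subset[-R_1,R_1]$. In particular, the coefficients $m$ and $q$ of $F_L$ are $O(1)$. We claim that

$$G(z)^2=z^2-2m-\frac{2q}{z^2}+O\Big(\frac q{|z|^4}\Big)\qquad\text{for }|z|\ge8R_1. \tag{16}$$

The factor $q$ in the remainder is what lets us use values of the curve in place of its derivatives.

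To prove (16), take a complex $z$ with $|z|=4R_1$, and set $X_j=F_j(z)$ and $Y_j=-F_j(-z)$. By (10), both have modulus between $3R_1$ and $5R_1$. By (7),

$$X_j=X_{j-1}-\frac{m_j}{X_{j-1}-\xi_j}+O(m_j^2),\qquad Y_j=Y_{j-1}-\frac{m_j}{Y_{j-1}+\xi_j}+O(m_j^2).$$

Subtract these equations and iterate from $X_0=Y_0$. With Cauchy–Schwarz and the expression for $q$ in (9), we get

$$|X_j-Y_j|\lesssim\sum_i\big(m_i|\xi_i|+m_i^2\big)\lesssim\sqrt q.$$

Now average them instead. With $G_j=(X_j+Y_j)/2$ and $D_j=(X_{j-1}-Y_{j-1})/2-\xi_j$,

$$G_j^2-G_{j-1}^2=-\frac{2m_jG_{j-1}^2}{G_{j-1}^2-D_j^2}+O(m_j^2)=-2m_j+O\big(m_j|D_j|^2+m_j^2\big).$$

The denominator equals $(X_{j-1}-\xi_j)(Y_{j-1}+\xi_j)$ and is bounded away from zero. Since $|D_j|^2\lesssim q+\xi_j^2$, summing gives $G^2-z^2+2m=O(q)$ on the circle. This function is even and holomorphic outside the circle, and by (3) its expansion starts with $-2q/z^2$. Cauchy's estimates give (16).

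Evaluate at $z^2=Z,2Z,3Z$, where $Z$ is a large constant. By (16), the second difference of $G^2$ at these points is $-2q/(3Z)+O(q/Z^2)$, which has modulus at least $q/(3Z)$. By (15), the second difference of $\gamma^2G^2$ is $O(\epsilon)$. Comparing (15) with (16) also shows that $\gamma^2\asymp1$. Hence $q\lesssim\epsilon$.

The two equations now give $\gamma^2=1+O(\epsilon)$ and $2m=\mu+O(\epsilon)$, so $m\ge1/4$ for small $\epsilon$. In particular $L\ge1$. By (9), $q\ge3m^2/(10L)$, and therefore $L\gtrsim1/\epsilon$.

For the steepness term, (4) shows that the Schwarzian of $\tilde\phi$ with respect to $t$, at $t(0)$, is $-6m\gamma^2$. By the chain rule it also equals

$$-\frac{n^2-1}2\sum_{k=1}^{M-1}\Big(\frac{d\log C_k}{dt}\Big)^2,$$

where $C_k$ is the output of the first $k$ genes. Each gene has logarithmic slope at most $n$ in modulus, and $dt/d\log x\asymp\sigma$ at this dose. Thus $1\lesssim n^{2M}/\sigma^2$, or $M\ge\log_n\sigma-O(1)$. The two lower bounds together prove Result 3.

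## V. Discussion

Steepness and shape have very different costs in a cascade. A fixed number of additional genes doubles the steepness, which is the mechanism used by Seoane and Solé. Halving the error in shape may instead require twice as many genes, even for an analytic sigmoid. The reason is visible in (9). A gene of mass $m_j$ adds an amount of order $m_j^2$ to $q$ that no other gene can cancel. Result 2 shows that, up to logarithms, no attainable curve is more expensive than this, although positivity forces consecutive genes to overlap.

The apparent length gives a test of mechanism that needs no affinities, thresholds or output calibration. Because it involves five derivatives, it is better suited to comparing models than to raw measurements. For the hard curve, Result 3 shows that the same obstruction is present in the values of the response.

The approximation results have three limitations. They concern a window of the response, with constants that depend on $r$. They allow the readout to be shifted and scaled, and our constructions use this freedom: their output is a small change on top of a large basal level. The lower bounds remain valid if a large fold change is required, but the upper bounds may not. Finally, the general construction passes through an extremal problem, so it proves that a short cascade exists without giving an efficient way to find it.

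We do not know whether the factor $\log^8(1/\epsilon)$ can be removed. Nor do we know whether particular targets, such as Hill functions of non-integer coefficient, can be matched with far fewer than $1/\epsilon$ genes.

## References

Altszyler E, Ventura AC, Colman-Lerner A, and Chernomoretz A (2017) Ultrasensitivity in signaling cascades revisited: linking local and global ultrasensitivity estimations. PLoS ONE 12:e0180083

Bauer RO (2005) Chordal Loewner families and univalent Cauchy transforms. J Math Anal Appl 302:484–501

Buchler NE and Louis M (2008) Molecular titration and ultrasensitivity in regulatory networks. J Mol Biol 384:1106–1119

de Melo W and van Strien S (1993) One-Dimensional Dynamics. Springer

Donoghue WF (1974) Monotone Matrix Functions and Analytic Continuation. Springer

Duren PL (1983) Univalent Functions. Springer

Ferrell JE and Ha SH (2014) Ultrasensitivity part III: cascades, bistable switches, and oscillators. Trends Biochem Sci 39:612–618

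Franz U, Hasebe T, and Schleißinger S (2020) Monotone increment processes, classical Markov processes, and Loewner chains. Dissertationes Math 552

Goldbeter A and Koshland DE (1981) An amplified sensitivity arising from covalent modification in biological systems. Proc Natl Acad Sci 78:6840–6844

Khovanskii AG (1991) Fewnomials. American Mathematical Society

Kozlovski O and Sands D (2009) Higher order Schwarzian derivatives in interval dynamics. Fund Math 206:217–239

Lawler GF (2005) Conformally Invariant Processes in the Plane. American Mathematical Society

Martinez-Corral R, Nam KM, DePace AH, and Gunawardena J (2024) The Hill function is the universal Hopfield barrier for sharpness of input-output responses. Proc Natl Acad Sci 121:e2318329121

Milnor JW (1950) On the total curvature of knots. Ann Math 52:248–257

Owen JA and Horowitz JM (2023) Size limits the sensitivity of kinetic schemes. Nat Commun 14:1280

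Pajoh-Casco M, Vinujudson A, and Enciso G (2023) Bounds on the ultrasensitivity of biochemical reaction cascades. bioRxiv 2023.02.28.529800

Schaeffer AC and Spencer DC (1950) Coefficient Regions for Schlicht Functions. American Mathematical Society

Seoane LF and Solé RV (2013) Synthetic biocomputation design using supervised gene regulatory networks. arXiv:1310.5017

Stephan M (2026) Sharpness characterizes Hill functions. arXiv:2606.11426

Strebel K (1984) Quadratic Differentials. Springer

Tsai J (2009) The Loewner driving function of trajectory arcs of quadratic differentials. J Math Anal Appl 360:561–576
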